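\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cpr}{\stackrel{\mathcal{P}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Change-Point Tests for All Stationary Time Series]
{Power of Change-Point Tests That Are Valid for All Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine where a change-point can be detected by tests that keep their level, at every sample size $n$, under every strictly stationary process. For a finite union $K\subset[0,1]$ of closed intervals of relative locations, let $C(K)$ be the largest fraction of an initial or final segment of $[0,1]$ that is covered by $K$. Level $\alpha$ tests that are consistent on $K$ against all changes between two ergodic processes exist if $\alpha>C(K)$, and do not exist if $\alpha<C(K)$. In particular, such changes can be detected at every level if their distance from the border tends to infinity and is $o(n)$. In this range, a test built from two-sample U-statistics also detects shifts of vanishing height. For i.i.d.\ normal noise it attains the optimal iterated logarithm boundary, including the constant. Under a weak growth condition on the partial sums of the noise, we also characterize all continuous limit power curves against shifts of fixed height.
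\end{abstract}

\maketitle

\section{Introduction}

In this paper, we study how the power of a change-point test can depend on the location of the change when nothing is known about the serial dependence. The common tests for time series take their critical values from limit theorems, so their level holds only asymptotically and only under conditions on the dependence. We ask instead for tests that keep their level for each sample size and each stationary process. On average over all locations, such tests turn out to be no better than guessing. Near the border of the observation period, however, they can be asymptotically as sensitive as the best tests for independent normal data.

Our basic model is
\[
  X_i=\mu_i+\xi_i,\qquad 1\le i\le n,
\]
with a strictly stationary noise process $(\xi_i)$ of unknown distribution. A constant signal then corresponds to the hypothesis
\[
  H:\ X_1,\ldots,X_n \text{ are consecutive values of a strictly stationary process}.
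\]
Under the alternative, the signal jumps by $\Delta$ at an unknown time $k^\ast$. We also consider arbitrary changes in the distribution of the process.

Our starting point is the work of \cite{DVW:2023}, who analyze weighted U-statistic tests for i.i.d.\ noise. They show that with weight exponent $\gamma<\frac12$, a jump of fixed height becomes detectable at distance of order $n^{(1-2\gamma)/(2-2\gamma)}$ from the border. They judge a test by its power as a function of the location, by the area under this curve, and by the distance to the envelope power. For the null distributions of such statistics, see \cite{CsH:1997} and, under short-range dependence, \cite{DFGW:2015} and \cite{DVW:2022}. The R\'enyi type tests of \cite{HMR:2020} detect much earlier changes; their asymptotic level rests on a Gaussian approximation with a rate and on an estimate of the long-run variance. For independent sub-Gaussian noise of known scale, \cite{VFLR:2023} obtain location-dependent detection thresholds of iterated logarithm type, and they show that the leading constant is optimal for normal data.

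Less is known without conditions on the dependence. The end-of-sample test of \cite{A:2003} is asymptotically valid for each stationary ergodic process, but it concerns a change at a fixed and known distance from the border. For the related conformal methods, \cite{CWZ:2018} and \cite{BP:2025} bound the error in the level by mixing or similar coefficients. \cite{PP:2016} show how badly autocorrelation robust tests can fail when the size is taken over a large class of processes. A change between two ergodic processes after a fixed proportion of the sample can be located consistently \citep{RR:2010}. In contrast, one cannot decide consistently whether two ergodic samples have the same distribution \citep{R:2010}. This negative result leaves open whether there are locations at which a change can be detected, and how small it may be.

In the present paper, we answer these questions. Theorem~\ref{thm:ergodic} gives the exact threshold for the level at which one can be consistent on a given finite union of intervals of locations, for all ergodic processes at once. The threshold is $0$ for changes whose distance $d_n$ from the border satisfies $d_n\to\infty$ and $d_n=o(n)$. It is $1$ for any fixed initial proportion of the sample. Theorem~\ref{thm:sharp} treats small shifts near the border, for i.i.d.\ noise under a moment condition, and for dependent noise under a regular variation and a weak Berry--Esseen condition. For i.i.d.\ standard normal noise, our test is consistent as soon as
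\[
 |\Delta|\sqrt{d_n}\ \ge\ (1+\varepsilon)\sqrt{2\log\log\min(d_n,n/d_n)} .
\]
The constant cannot be lowered even by tests that are valid for this one noise only. Theorem~\ref{thm:envelope} shows that for normal noise the envelope power is asymptotically attainable at every location $k^\ast=o(n)$. Finally, Theorem~\ref{thm:curves} shows that the average power never exceeds the level, and it describes the attainable continuous power curves under a growth condition on the partial sums of the noise.

\section{Preliminary remarks and definitions}

Throughout, stationary means strictly stationary, processes are real-valued and indexed by $\Z$, and $0<\alpha<1$. We write $[x]$ for the integer part, $|K|$ for the Lebesgue measure of $K\subset[0,1]$, and $\Phi$ for the standard normal distribution function.

A test is a measurable map $\varphi_n:\R^n\to[0,1]$. We call it \emph{valid at level $\alpha$} if
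\[
  \E\,\varphi_n(Z_1,\ldots,Z_n)\le\alpha\quad\text{for every stationary process }(Z_i).
\]
A sequence of tests is valid if each of its members is. The supremum of countably many valid tests is valid at the sum of their levels. A valid test remains valid when it is applied to the reversed sample $X_n,\ldots,X_1$.

\begin{remark}
The class of valid tests does not grow if one only admits stationary processes that are $\beta$-mixing at some exponential rate. To see this, cut $\Z$ between neighboring integers independently with probability $\delta$, and run independent copies of $(Z_i)$ on the pieces. The result is stationary, and its mixing coefficient at lag $l$ is at most $(1-\delta)^l$. The law of its first $n$ values is within total variation distance $n\delta$ of the law of $(Z_1,\ldots,Z_n)$. Now let $\delta\to0$.
\end{remark}

We consider two alternatives. The first is a change between ergodic processes,
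\[
 A_E:\quad X_i=Y_i\ \text{ for } i\le k_n^\ast,\qquad X_i=Z_i\ \text{ for } i>k_n^\ast .
\]
Here $(Y_i)$ and $(Z_i)$ are stationary ergodic processes with two fixed, different laws. Their joint distribution is arbitrary and may depend on $n$. The second is a shift,
\[
 A_S:\quad X_i=\mu+\Delta 1_{\{i>k_n^\ast\}}+\xi_i ,
\]
with stationary noise $(\xi_i)$. For ergodic noise, fixed $\mu$ and fixed $\Delta\neq0$, this is a special case of $A_E$. We put
\[
 d_n=\min(k_n^\ast,\,n-k_n^\ast),\qquad h_n=\min(d_n,\,n/d_n).
\]
A sequence of tests is \emph{consistent on} $K\subset[0,1]$ if its power tends to $1$ for every sequence $(k_n^\ast)$ with $\dist(k_n^\ast/n,K)\to0$ and $d_n\to\infty$.

Near the border, validity will come from the following counting argument.

\begin{lemma}\label{lem:count}
Let $(I_s)$ be a stationary $\{0,1\}$-valued process, let $L\ge1$ be an integer and let $a\ge0$. Then
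\[
 \P\Big(I_0=1,\ \sum_{s=0}^{L-1}I_s\le aL\Big)\le a .
\]
\end{lemma}

\begin{proof}
Let $E_s=\{I_s=1,\ I_s+\ldots+I_{s+L-1}\le aL\}$. Suppose that $E_s$ is the first of $E_0,\ldots,E_{L-1}$ to occur. Then every $E_t$ among them that occurs has $s\le t<s+L$ and $I_t=1$. Hence at most $aL$ of these $L$ equally probable events occur. Take expectations.
\end{proof}

From now on, $n\ge4$ and $L=[n/4]$. Given a statistic $T:\R^m\to[0,\infty)$ with $m\le n/2$, let $T_s=T(X_{s+1},\ldots,X_{s+m})$ for $0\le s<2L$. For $\rho\ge1$ and $\eta,a>0$ we define
\begin{align}
 I_s&=1\big\{\#\{t:\ s\le t<s+L,\ \rho T_t\ge T_s\}\le\eta L\big\},\qquad 0\le s<L,\label{eq:I}\\
 \varphi_n[T;\rho,\eta,a]&=1\Big\{I_0=1,\ \sum_{s=0}^{L-1}I_s\le aL\Big\}.\label{eq:test}
\end{align}
By Lemma~\ref{lem:count}, the test \eqref{eq:test} is valid at level $a$, whatever $T$, $\rho$ and $\eta$ are.

\begin{remark}
For $\rho=1$, the indicator $I_0$ is a subsampling test of the kind proposed by \cite{A:2003}. It is not valid in general: if $(T_s)$ is a decreasing sawtooth with a very long period, it rejects nearly always. The second condition in \eqref{eq:test} checks that the same test rarely rejects when it is started at later times. A counting argument similar to Lemma~\ref{lem:count} underlies the independence test of \cite{H:2020}. Control of the error frequency along every data sequence is also the principle of \cite{GC:2021}.
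\end{remark}

\section{Changes of fixed size in ergodic time series}

In this section, we make no assumption beyond ergodicity. For a closed set $K\subset[0,1]$ define
\[
 C(K)=\sup_{0<t\le1}\frac{\max\big(|K\cap[0,t]|,\ |K\cap[1-t,1]|\big)}{t}.
\]

\begin{theorem}\label{thm:ergodic}
Let $K\subset[0,1]$ be a finite union of closed intervals, which may be single points.
\begin{itemize}
\item[(i)] If $C(K)<\alpha$, there is a sequence of tests, valid at level $\alpha$, that is consistent on $K$ against every alternative $A_E$.
\item[(ii)] If $C(K)>\alpha$, every sequence of tests that is valid at level $\alpha$ fails to be consistent on $K$ against some alternative $A_S$ with fixed $\mu$, fixed $\Delta\ne0$ and ergodic mean zero noise.
\end{itemize}
\end{theorem}

Since $C(\{0,1\})=0$ and $C([0,\tau])=1$ for $\tau>0$, we obtain the following dichotomy.

\begin{corollary}\label{cor:border}
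For every $\alpha$, there is one sequence of tests, valid at level $\alpha$, whose power tends to $1$ under every alternative $A_E$ with $d_n\to\infty$ and $d_n/n\to0$. There is no $\tau>0$ and no $\alpha<1$ for which the condition $d_n/n\to0$ can be replaced by $d_n\le\tau n$.
\end{corollary}

\begin{remark}
(i) In Corollary~\ref{cor:border}, both $d_n$ and $n/d_n$ may grow arbitrarily slowly, and the ergodic averages may converge arbitrarily slowly. The test uses none of these rates.
\\[1mm]
(ii) For $a<b$ we have $C([a,b])=(b-a)/\min(b,1-a)$. The frequently used range $[0.15,0.85]$ thus requires a level of at least $14/17$.
\\[1mm]
(iii) We do not decide the borderline case $C(K)=\alpha$.
\end{remark}

\section{Small changes near the border}

Next we ask how small an early or late shift may be. Let $g$ be an odd measurable function. For integers $r\ge3$ and $l\ge1$, consider the two-sample U-statistic
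\[
 U_{r,l}(x_1,\ldots,x_{(r+2)l})=\frac1{rl^2}\sum_{i=1}^{l}\ \sum_{i'=2l+1}^{(r+2)l}g(x_{i'}-x_i).
\]
Put $\rho=1+1/r$ and $J=\big[\log_\rho\frac{n}{4(r+2)}\big]$. For $0\le j\le J$, put
\[
 l_j=\lceil\rho^j\rceil,\qquad a_{r,j}=\frac{\alpha\,2^{-r}}{r+1}\big(1+\min(j,J-j)\big)^{-\rho}.
\]
Note that $(r+2)l_j\le n/2$. The test $\varphi_n^g$ rejects if one of the finitely many tests
\begin{equation}\label{eq:components}
 \varphi_n\big[\,|U_{r,l_j}|;\ \rho,\ a_{r,j}^{\rho},\ a_{r,j}\big],\qquad r\ge3,\quad 0\le j\le J,
\end{equation}
rejects for the sample or for the reversed sample. It is invariant under a common shift of the data and needs no variance estimate. Following \cite{DVW:2023}, we write $g_1(x)=\E g(\xi_1-x)$ and $u(\Delta)=\E g(\xi_2-\xi_1+\Delta)$.

\begin{theorem}\label{thm:sharp}
The test $\varphi_n^g$ is valid at level $\alpha$. Under $A_S$ with $\mu=\mu_n$, $\Delta=\Delta_n$ and $h_n\to\infty$, its power tends to $1$ if
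\begin{equation}\label{eq:boundary}
 \liminf_{n\to\infty}\frac{|u(\Delta_n)|}{v_{d_n}\sqrt{2\log\log h_n}}>1
\end{equation}
and one of the following conditions holds.
\begin{itemize}
\item[(a)] The noise is i.i.d., $\E|g(\xi_2-\xi_1)|^{2+\delta}<\infty$ for some $\delta\in(0,1]$, and
$\sup_n\Var g(\xi_2-\xi_1+\Delta_n)<\infty$. Moreover, $\sigma^2=\E g_1^2(\xi_1)>0$ and $v_l=\sigma/\sqrt l$.
\item[(b)] We have $g(x)=x$, and the noise has mean zero and finite variance. The standard deviation $v_l$ of $\bar\xi_l=(\xi_1+\ldots+\xi_l)/l$ is regularly varying with index $-\vartheta<0$, and
\[
 \sup_x\big|\P(\bar\xi_l\le xv_l)-\Phi(x)\big|=O\big((\log l)^{-2}\big).
\]
\end{itemize}
Conversely, let the noise be i.i.d.\ standard normal and let $0<c<1$. For any tests with $\E\varphi_n(\xi_1,\ldots,\xi_n)\le\alpha$, there are alternatives $A_S$ with $h_n\to\infty$ and $\Delta_n\sqrt{d_n}\sim c\sqrt{2\log\log h_n}$ along which the power is at most $\alpha+o(1)$.
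\end{theorem}

The converse is essentially Proposition~1 of \cite{VFLR:2023}, and we include a short proof for completeness. What is new is that the same constant is reached by a test that is valid for all stationary processes. The kernels $g(x)=x$ and $g(x)=\frac12\operatorname{sign}(x)$ give a CUSUM and a Wilcoxon version.

\begin{corollary}
Let $g(x)=x$. Let the noise be i.i.d.\ with variance $\sigma^2>0$ and a finite moment of order greater than two, or Gaussian with absolutely summable covariances and long-run variance $\sigma^2>0$. The power of $\varphi_n^g$ tends to $1$ if $h_n\to\infty$ and, for some $\varepsilon>0$,
\[
 |\Delta_n|\sqrt{d_n}\ge(1+\varepsilon)\,\sigma\sqrt{2\log\log h_n}.
\]
For standard fractional Gaussian noise with Hurst index $1-\vartheta\in(0,1)$, the same holds with $\sigma=1$ and $d_n^{\vartheta}$ in place of $\sqrt{d_n}$.
\end{corollary}

\begin{corollary}
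Let $g(x)=\frac12\operatorname{sign}(x)$, and let the noise be i.i.d.\ with a continuous distribution function. The power of $\varphi_n^g$ tends to $1$ if $h_n\to\infty$ and, for some $\varepsilon>0$,
\[
 \sqrt{12\,d_n}\ \P\big(0\le\xi_2-\xi_1\le|\Delta_n|\big)\ge(1+\varepsilon)\sqrt{2\log\log h_n}.
\]
\end{corollary}

\begin{remark}
(i) Condition \eqref{eq:boundary} does not involve $\alpha$. One can therefore add $\varphi_n^g$, at a small level, to any test designed for central changes. Under every stationary process, this raises the rejection probability by at most that level.
\\[1mm]
(ii) We claim optimality of the constant only for i.i.d.\ normal noise. The levels $a_{r,j}$ were chosen to keep the proof simple. They are conservative, and we make no claim about the power in small samples.
\end{remark}

\subsection{Envelope power function}
Let the noise be i.i.d.\ normal with mean zero and known variance $\sigma^2$. \cite{DVW:2023} compute the largest power at $(k,\Delta)$, $\Delta>0$, among the tests that have level $\alpha$ for this noise and all $\mu$. With $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, it equals
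\[
 \pi_n^{\rm env}(k,\Delta)=\Phi\Big(\frac\Delta\sigma\sqrt{k(1-k/n)}-z_{1-\alpha}\Big).
\]
Near the border, the restriction to valid tests does not lower this function asymptotically.

\begin{theorem}\label{thm:envelope}
Let $k_n^\ast=o(n)$ be given. There are tests, valid at level $\alpha$, whose power under $A_S$ with i.i.d.\ $N(0,\sigma^2)$ noise is $\pi_n^{\rm env}(k_n^\ast,\Delta)+o(1)$, uniformly in $\mu$ and $\Delta>0$.
\end{theorem}

\begin{proof}
It suffices to consider large $n$. Put $k=k_n^\ast$, $m=\lceil\sqrt{kn}\rceil$ and $\alpha_n=\alpha-(m/n)^{1/3}$. Let $I_s$ indicate that the one-sided two-sample Gauss test of level $\alpha_n$ rejects when it compares $X_{s+1},\ldots,X_{s+k}$ with $X_{s+k+1},\ldots,X_{s+m}$. We reject if $I_0=1$ and $\sum_{s<L}I_s\le\alpha L$. This test is valid by Lemma~\ref{lem:count}. Under the alternative, the $I_s$ with $s\ge k$ are $m$-dependent with mean $\alpha_n$. Chebyshev's inequality gives
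\[
 \P\Big(\sum_{s<L}I_s>\alpha L\Big)\le\frac{2mL}{((\alpha-\alpha_n)L-k)^2}\longrightarrow0 .
\]
Finally, $\P(I_0=1)=\Phi\big(\frac\Delta\sigma\sqrt{k(1-k/m)}-z_{1-\alpha_n}\big)$, where $k/m\to0$ and $\alpha_n\to\alpha$.
\end{proof}

\section{Power curves for changes after a fixed proportion of the sample}

We now turn to the whole power curve against shifts of fixed height. For given $\mu$, $\Delta$ and noise, let $\pi_n(k)$ be the average of the powers against the two changes at time $k$, from $\mu$ to $\mu+\Delta$ and from $\mu+\Delta$ to $\mu$. We will use the condition
\begin{equation}\label{eq:rate}
 \max_{l\le n}|\xi_1+\ldots+\xi_l|=o_P\big(n/\log^2n\big).
\end{equation}
It holds, for example, if the partial sums satisfy a functional limit theorem with a normalization $O(n^{1-\delta})$, $\delta>0$. Thus it covers the usual short- and long-range dependent models.

\begin{theorem}\label{thm:curves}
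{\rm(i)} If $\varphi_n$ is valid at level $\alpha$, then for every stationary noise, all $\mu$ and $\Delta\neq0$, and all integers $D$ with $n/2\le D\le n-1$,
\[
 \sum_{k=n-D}^{D}\pi_n(k)\le\alpha D .
\]
{\rm(ii)} Let $\beta:[0,1]\to[0,1]$ be continuous. The following two statements are equivalent.
\begin{itemize}
\item There is a sequence of tests, valid at level $\alpha$, whose power under $A_S$ with $k_n^\ast=[\tau n]$ tends to $\beta(\tau)$ for all $\tau\in(0,1)$, all fixed $\mu$ and $\Delta\ne0$, and all stationary noises satisfying \eqref{eq:rate}.
\item For all $t\in[0,\frac12]$,
\begin{equation}\label{eq:area}
 \int_t^{1-t}\beta(\tau)\,d\tau\le\alpha(1-t).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
(i) The case $D=n-1$ says that the power of a valid test, averaged over the location and the direction of the shift, is at most $\alpha$. This holds however large $\Delta$ is, and even when the noise is in fact i.i.d.\ normal.
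\\[1mm]
(ii) Under \eqref{eq:rate}, the limit power can be $1$ on $(0,\tau]$ if $\tau<\alpha$, but not if $\tau>\alpha$. For an interval centered at $\frac12$, the critical length is only $\alpha/(2-\alpha)$. For valid tests the center is thus the harder region, whereas the weighted tests of \cite{DVW:2023} do best there.
\\[1mm]
(iii) By Corollary~\ref{cor:border}, condition \eqref{eq:rate} cannot be replaced by ergodicity.
\end{remark}

\section{Proofs}

We write $k=k_n^\ast$. Whenever a test is only constructed for large $n$, we take the test $0$ for the remaining $n$.

\subsection{Proof of Theorem \ref{thm:ergodic}\,(i)}
We treat the border and the interior separately. By a box we mean a finite product of intervals with rational endpoints. There are countably many boxes, and their probabilities determine the law of a stationary process.

\begin{lemma}\label{lem:early}
For every $a\in(0,1)$ there is a sequence of tests, valid at level $a$, whose power tends to $1$ under every alternative $A_E$ with $k\to\infty$ and $k/n\to0$.
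\end{lemma}

\begin{proof}
Let $f_1,f_2,\ldots$ enumerate the functions $b1_B-c$, where $b,c$ are positive integers and $B$ is a box or the complement of a box. Put $m=[n/2]$. If $f_\nu$ has $q\le m$ arguments, define
\[
 T^{(\nu)}(x_1,\ldots,x_m)=\max_{0\le l\le m-q+1}\ \sum_{i=1}^l f_\nu(x_i,\ldots,x_{i+q-1}).
\]
We reject if one of the tests $\varphi_n[T^{(\nu)};1,\eta_\nu,3\eta_\nu]$ rejects, where $3\eta_\nu=a2^{-\nu}$. This is valid at level $a$.

Under $A_E$, the two laws differ on some box. Hence there is an $f=f_\nu$ with
\[
 \E f(Y_1,\ldots,Y_q)>0>\E f(Z_1,\ldots,Z_q).
\]
We fix this $\nu$ and drop it from the notation. By the ergodic theorem,
\[
 T_s^\ast=\sup_{l\ge0}\ \sum_{i=1}^l f(Z_{s+i},\ldots,Z_{s+i+q-1})
\]
is almost surely finite, and the supremum is attained. The process $(T_s^\ast)$ is stationary and ergodic, with values in the nonnegative integers. For $s\ge k$, we have $T_s=T_s^\ast$ unless the supremum is attained only for $l>m-q+1$. The probability of this exception does not depend on $s$ and tends to $0$. As $k=o(n)$, the expected number of $s<2L$ with $T_s\ne T_s^\ast$ is $o(n)$. Put $Q(y)=\P(T_0^\ast\ge y)$. Lemma~\ref{lem:birkhoff} yields, for each integer $y$,
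\begin{equation}\label{eq:freq}
 \max_{0\le s<L}\Big|\frac1L\#\{t:\ s\le t<s+L,\ T_t\ge y\}-Q(y)\Big|\cpr0 .
\end{equation}

Let $y_1$ be the largest integer with $Q(y_1)>2\eta$. By \eqref{eq:freq} for $y_1$, with probability tending to $1$ we have $I_s=0$ for all $s<L$ with $T_s\le y_1$. By \eqref{eq:freq} for $y_1+1$, it follows that with probability tending to $1$,
\[
 \sum_{s<L}I_s\le\#\{s<L:\ T_s\ge y_1+1\}\le3\eta L .
\]
Next, choose $y_2$ with $Q(y_2)<\eta$. For large $n$,
\[
 T_0\ge\sum_{i=1}^{k-q+1}f(Y_i,\ldots,Y_{i+q-1})\cpr\infty .
\]
So $\P(T_0\ge y_2)\to1$, and \eqref{eq:freq} for $y_2$ gives $\P(I_0=1)\to1$. Thus the test rejects with probability tending to $1$.
\end{proof}

The next lemma is a discrete version of the constraints that \cite{SS:2013a,SS:2013b} found for the location of the maximum of a stationary process. The comparison of two window lengths in the proof is their idea.

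\begin{lemma}\label{lem:argmax}
Let $(V_j)$ be stationary. The distribution of the smallest maximizer of $V_1,\ldots,V_N$ is a mixture of uniform distributions on sets of the form $\{1,\ldots,j\}$ and $\{j,\ldots,N\}$.
\end{lemma}

\begin{proof}
Let $N\ge2$. Denote this distribution by $(p_j)$, and the one for $N-1$ by $(p_j')$. The smallest maximizer over an interval is also the smallest maximizer over any subinterval containing it. By stationarity, $p_j'\ge\max(p_j,p_{j+1})$ for $j<N$. Summation gives
\[
 1\ge1-p_1+\sum_{j<N}(p_j-p_{j+1})^+ .
\]
The sequence $q_j=\sum_{j\le i<N}(p_i-p_{i+1})^+$ is nonnegative and nonincreasing. The sequence $p_j-q_j$ is nondecreasing, and $p_1-q_1\ge0$ by the last display. Hence $(q_j)$ is a nonnegative combination of indicators of initial segments, and $(p_j-q_j)$ is one of indicators of final segments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ergodic}\,{\rm(i)}]
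Fix $\alpha'$ with $C(K)<\alpha'<\alpha$. We apply Lemma~\ref{lem:early} at level $(\alpha-\alpha')/2$ to the sample and to the reversed sample. This covers $k/n\to0$ and $k/n\to1$. By a subsequence argument, it remains to find tests, valid at level $\alpha'$, that are consistent on $K'=K\setminus\{0,1\}$.

Since $C(K)<1$, we have $K'\subset[\delta,1-\delta]$ for some $\delta>0$. Let $0<\varepsilon<\delta/3$ and $w=\lceil\varepsilon n\rceil$. Enumerate the boxes as $B_\nu\subset\R^{q_\nu}$. Let $F_\nu(j)$ be $1/w$ times the number of blocks of $q_\nu$ consecutive values among $X_{j+1},\ldots,X_{j+w}$ that lie in $B_\nu$. Put
\[
 V_j=\sum_{\nu\ge1}2^{-\nu}\,|F_\nu(j)-F_\nu(j-w)|,\qquad w\le j\le n-w .
\]
This is a moving window version of the empirical distributional distance used by \cite{RR:2010}. Let $\hat k$ be the smallest maximizer of $V_j$. We reject if $\hat k$ belongs to
\[
 A=\{j:\ \dist(j/n,K')\le2\varepsilon\}.
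\]

Under $H$, the sequence $(V_j)$ is stationary. A segment $\{w,\ldots,j\}$ meets $A$ only if $j\ge(\delta-2\varepsilon)n$. In that case, the fraction of its points that lie in $A$ is at most
\[
 \frac{C(K)j+c_K(\varepsilon n+1)}{j-\varepsilon n}\le\frac{C(K)(\delta-2\varepsilon)+c_K(\varepsilon+1/n)}{\delta-3\varepsilon},
\]
where $c_K$ is four times the number of intervals of $K$. The same bound holds for the segments $\{j,\ldots,n-w\}$. We fix $\varepsilon$ so small that the bound is below $\alpha'$ for all large $n$. For these $n$, the test is valid at level $\alpha'$ by Lemma~\ref{lem:argmax}.

Under $A_E$ with $\dist(k/n,K')\to0$, Lemma~\ref{lem:birkhoff} gives $\max_{|j-k|\ge w}V_j\cpr0$ and
\[
 V_k\cpr\sum_{\nu\ge1}2^{-\nu}\big|\P((Y_1,\ldots,Y_{q_\nu})\in B_\nu)-\P((Z_1,\ldots,Z_{q_\nu})\in B_\nu)\big|>0 .
\]
Hence $\P(|\hat k-k|<w)\to1$, and therefore $\P(\hat k\in A)\to1$.
\end{proof}

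\subsection{Proof of Theorem \ref{thm:ergodic}\,(ii)}
Suppose that $(\varphi_n)$ is valid at level $\alpha$ and consistent on $K$ against all the alternatives named in the theorem. We show that
\begin{equation}\label{eq:goal}
 |K\cap[0,t]|\le\alpha t\qquad\text{for }0<t\le1 .
\end{equation}
Together with the same bound for the reversed tests, this gives $C(K)\le\alpha$. We may assume $|K|>0$.

The idea is to use a stationary staircase whose steps are about $tn$ apart and decrease rapidly in height. In a window of length $n$, the first step looks like a change-point, while the later steps look like part of the noise. To make this work we need some uniformity in the consistency, which we get from Baire's theorem.

Let $K_n=\{k\in\{1,\ldots,n-1\}:\ k/n\in K\}$. For a stationary integrable process $\xi$ and $\Delta>0$, put
\[
 e_n(\xi,\Delta)=\frac1n\sum_{k\in K_n}\E\Big[1-\varphi_n\big((\xi_i+\Delta1_{\{i\le k\}})_{1\le i\le n}\big)\Big].
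\]
If $\xi$ is ergodic, we absorb its mean into $\mu$. Consistency then shows that the summands with $\sqrt n\le k\le n-\sqrt n$ tend to $0$ uniformly, so that $e_n(\xi,\Delta)\to0$. By the ergodic decomposition and bounded convergence, $e_n(\xi,\Delta)\to0$ for every stationary integrable $\xi$.

Let $\omega=(\omega_p)_{p\ge1}$ be uniformly distributed on the compact group $\Omega=\prod_{p\ge1}\Z/p\Z$, and let $S:\Omega\to\Omega$ add $1$ to each coordinate. Let $(\zeta_i)$ be i.i.d.\ standard normal and independent of $\omega$. For $f$ in the Banach space $\mathcal C$ of continuous functions on $\Omega$, the process
\[
 \xi_i^f=\zeta_i+f(S^i\omega)
\]
is stationary and integrable.

\begin{lemma}\label{lem:baire}
Let $\varepsilon>0$ and let $B\ge1$ be an integer. There are $\Delta_1,\ldots,\Delta_B>0$, an integer $n_0$ and a function $f^\ast\in\mathcal C$ depending on finitely many coordinates, such that
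\[
 e_n(\xi^{f^\ast+v},\Delta_a)\le\varepsilon
\]
for all $n\ge n_0$, all $1\le a\le B$ and all $v\in\mathcal C$ with $\|v\|_\infty\le\Delta_{a+1}+\ldots+\Delta_B$.
\end{lemma}

\begin{proof}
Because of the normal component, the laws of $(\xi_i^f)_{1\le i\le n}$ and $(\xi_i^{f'})_{1\le i\le n}$ have total variation distance at most $\sqrt n\,\|f-f'\|_\infty$. For each $\Delta>0$, the sets
\[
 \mathcal F_N(\Delta)=\{f\in\mathcal C:\ e_n(\xi^f,\Delta)\le\varepsilon\text{ for all }n\ge N\},\qquad N\ge1,
\]
are therefore closed, and their union is $\mathcal C$.

Start with $O_0=\mathcal C$ and $\Delta_1=1$. Suppose that a nonempty open set $O_{a-1}$ and $\Delta_a$ are given. By Baire's theorem, there is an $N_a$ such that $O_{a-1}\cap\mathcal F_{N_a}(\Delta_a)$ contains an open ball, say with center $f_a$ and radius $2r_a$. Let $O_a$ be the open ball with center $f_a$ and radius $r_a$, and put $\Delta_{a+1}=\min(\Delta_a,r_a/B)$.

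Functions of finitely many coordinates are dense in $\mathcal C$, so $O_B$ contains such a function $f^\ast$. For each $a$, we have $f^\ast\in O_a$ and $\Delta_{a+1}+\ldots+\Delta_B\le r_a$. Hence $f^\ast+v\in\mathcal F_{N_a}(\Delta_a)$, and we take $n_0=\max_aN_a$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
Fix $\delta\in(0,t)$, an integer $B>2+1/t$ and $\varepsilon>0$, and apply Lemma~\ref{lem:baire}. Put $m=[tn]$, $w=\lceil\delta n\rceil$ and $p=Bm$. Let $n\ge n_0$ be so large that $w<m$. We identify $\omega_p$ with $s\in\{0,\ldots,p-1\}$.

Let $\theta_1,\ldots,\theta_B$ be independent of each other and of $(\zeta,\omega)$, with $\theta_a$ uniform on $\{am-w+1,\ldots,am\}$. For $0\le a\le B$, let $G_a$ be the $p$-periodic function on $\Z$ with
\[
 G_a(x)=\sum_{b=a+1}^B\Delta_b1_{\{x\le\theta_b\}},\qquad1\le x\le p,
\]
and put $Z_i^{(a)}=\xi_i^{f^\ast}+G_a(s+i)$. Given $\theta_{a+1},\ldots,\theta_B$, this process is of the form $\xi^{f^\ast+v}$ with $v(\omega)=G_a(\omega_p)$. In particular, $Z^{(0)}$ is stationary, and $e_n(Z^{(a)},\Delta_a)\le\varepsilon$ for $a\ge1$.

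Consider the events
\[
 E_{a,k}=\{\theta_a-s=k\},\qquad 1\le a\le B-\lceil n/m\rceil,\quad k\in K_n,\ k\le m-w .
\]
They are disjoint, because $\theta_{a+1}-\theta_a>m-w$. Each has probability $1/p$, because $0\le\theta_a-k<p$. On $E_{a,k}$, we have $s+n\le p$, and $\theta_b\le s$ for $b<a$. Hence, on this event,
\[
 Z_i^{(0)}=Z_i^{(a)}+\Delta_a1_{\{i\le k\}},\qquad1\le i\le n .
\]
The process $Z^{(a)}$ is a function of $(\zeta,\omega,\theta_{a+1},\ldots,\theta_B)$. Given these variables, $E_{a,k}$ has probability at most $1/w$. So for each $a$,
\[
 \sum_k\E\Big[\big(1-\varphi_n(Z_1^{(0)},\ldots,Z_n^{(0)})\big)1_{E_{a,k}}\Big]\le\frac nw\,e_n(Z^{(a)},\Delta_a)\le\frac\varepsilon\delta .
\]
Validity now gives
\[
 \alpha\ge\E\varphi_n(Z_1^{(0)},\ldots,Z_n^{(0)})\ge\frac{B-\lceil n/m\rceil}{B}\cdot\frac{\#\{k\in K_n:\ k\le m-w\}}{m}-\frac{B\varepsilon}\delta .
\]
Letting $n\to\infty$, we obtain
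\[
 \alpha\ge\Big(1-\frac{2+1/t}{B}\Big)\frac{|K\cap[0,t-\delta]|}{t}-\frac{B\varepsilon}{\delta}.
\]
Finally, we let first $\varepsilon\to0$, and then $B\to\infty$ and $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
The main step is a bound for the error of the second kind of the test \eqref{eq:test}. It involves only one-dimensional distributions, which is why no mixing condition is needed.

\begin{lemma}\label{lem:power}
Let $\rho>1$, $0<\eta\le a\le\frac12$ and $k\le\eta L/2$. Assume that $T_s=\bar T_s$ for $k\le s<2L$, where $(\bar T_s)$ is stationary and nonnegative. Let $c_->0$ and $c_+=\rho^Mc_-$ with an integer $M\ge1$. Then $\varphi_n[T;\rho,\eta,a]$ accepts with probability at most
\begin{equation}\label{eq:power}
 \P(T_0\le\rho c_+)+\frac4\eta\,\P(\bar T_0>c_+)+4\,\P(\bar T_0\le c_-)+\frac{2M\eta}a .
\end{equation}
\end{lemma}

\begin{proof}
If $T_0>\rho c_+$ and $I_0=0$, then $T_t>c_+$ for more than $\eta L$ indices $t<L$. Hence $\bar T_t>c_+$ for more than $\eta L/2$ of them. By Markov's inequality,
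\begin{equation}\label{eq:first}
 \P(I_0=0)\le\P(T_0\le\rho c_+)+\frac2\eta\,\P(\bar T_0>c_+).
\end{equation}

Define $\bar I_s$ by \eqref{eq:I} with $\bar T$ in place of $T$. Then $I_s=\bar I_s$ for $s\ge k$. So $\sum_{s<L}I_s>aL$ implies $\sum_{s<L}\bar I_s>aL/2$. We distinguish small and large values of $\bar T_s$.

If $\bar I_s=1$ and $\bar T_s\le c_-$ for some $s<L$, then $\bar T_t\le c_-$ for at least $(1-\eta)L\ge L/2$ indices $0\le t<2L$. This has probability at most $4\P(\bar T_0\le c_-)$.

If $\bar I_0=1$ and $c<\bar T_0\le\rho c$, then $\bar T_t>c$ for at most $\eta L$ indices $0\le t<L$, since each such index satisfies $\rho\bar T_t\ge\bar T_0$. By Lemma~\ref{lem:count}, applied to the process $(1_{\{\bar T_t>c\}})$, this has probability at most $\eta$. We use this for $c=c_-,\rho c_-,\ldots,\rho^{M-1}c_-$ and get
\[
 \P(\bar I_0=1,\ \bar T_0>c_-)\le M\eta+\P(\bar T_0>c_+).
\]
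Stationarity and Markov's inequality now yield
\[
 \P\Big(\sum_{s<L}I_s>aL\Big)\le4\,\P(\bar T_0\le c_-)+\frac2a\big(M\eta+\P(\bar T_0>c_+)\big).
\]
Adding \eqref{eq:first} and using $\eta\le a$ proves the lemma.
\end{proof}

\begin{proof}[Proof of validity and consistency]
Since $\sum_{i\ge1}i^{-\rho}\le r+1$, we have $\sum_ja_{r,j}\le\alpha2^{1-r}$. The sum over $r\ge3$ and the two directions of time is at most $\alpha$. Hence $\varphi_n^g$ is valid.

The assumptions are invariant under time reversal, so we may suppose that $k=d_n$. In case (a), put $\vartheta=\frac12$. Write $\lambda_n=\sqrt{2\log\log h_n}$ and $\epsilon_r=2r^{-\vartheta}$. Choose $\varepsilon>0$ with $|u(\Delta_n)|\ge(1+2\varepsilon)v_k\lambda_n$ for large $n$. Fix $r\ge3$ so large that
\begin{equation}\label{eq:r}
 \rho<1+\varepsilon,\qquad\epsilon_r\le1,\qquad\rho(1+\epsilon_r)(1+\varepsilon)<(1+2\varepsilon)\rho^{-\vartheta}.
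\end{equation}
Implied constants below may depend on $r$.

Let $j=[\log_\rho k]$ and $l=l_j$. Then $l\le k\le\rho l\le2l$ and $\min(j,J-j)=\log_\rho h_n+O(1)$. For large $n$, the pair $(r,j)$ thus occurs in \eqref{eq:components}, with
\[
 a=a_{r,j}\asymp(\log h_n)^{-\rho},\qquad\eta=a^\rho\asymp(\log h_n)^{-\rho^2}.
\]
As $k/n\le1/h_n$, we have $k\le\eta L/2$ for large $n$. The statistic $U_{r,l}$ depends only on differences of its arguments. Hence Lemma~\ref{lem:power} applies with $\bar T_s=|U_{r,l}(\xi_{s+1},\ldots,\xi_{s+(r+2)l})|$.

We claim that $\bar T_0=|W+R|$, where
\begin{align}
 \sup_x|\P(W\le xv_l)-\Phi(x)|&=O\big((\log l)^{-2}\big),\label{eq:W}\\
 \P(|R|>x\epsilon_rv_l)&\le2(1-\Phi(x))+O\big((\log l)^{-2}\big)\quad\text{uniformly in }x\ge1.\label{eq:R}
\end{align}
In case (b), $W=-\bar\xi_l$ and $R$ is an average of $rl$ consecutive noise variables. The claim follows because $v_{rl}\le\epsilon_rv_l$ for large $l$. In case (a), we use Hoeffding's decomposition $g(y-x)=g_1(x)-g_1(y)+\psi(x,y)$ with a degenerate kernel $\psi$, and we take $W=\frac1l\sum_{i=1}^lg_1(\xi_i)$. Then $R=R_1+R_2$, where $R_1$ is an average of $rl$ variables $-g_1(\xi_i)$ and $\E R_2^2=O(l^{-2})$. We have $\epsilon_rv_l=2v_{rl}$ and $\P(|R_2|>v_{rl})=O(1/l)$. The claim follows from Lemma~\ref{lem:sums}\,(i), applied to $W$ and $R_1$.

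Put $c_+=(1+\epsilon_r)(1+\varepsilon)\lambda_nv_l$, and let $M$ be the smallest integer with $c_-:=\rho^{-M}c_+\le\sqrt{\epsilon_r}\,v_l$. For large $n$, we have $1\le M=O(\log\lambda_n)$. We now bound the four terms in \eqref{eq:power}.

Since $l\le k\le2l$, the variable $U_{r,l}(X_1,\ldots,X_{(r+2)l})$ has mean $u(\Delta_n)$. Its variance is at most $\frac2l\Var g(\xi_2-\xi_1+\Delta_n)$ in case (a), and at most $(v_l+v_{rl})^2$ in case (b). In both cases it is $O(v_l^2)$. By Lemma~\ref{lem:rv}, $\liminf v_k/v_l\ge\rho^{-\vartheta}$. Together with \eqref{eq:r}, this gives $(|u(\Delta_n)|-\rho c_+)/v_l\to\infty$. So the first term tends to $0$ by Chebyshev's inequality.

For the second term, \eqref{eq:W}, \eqref{eq:R} and $l\ge h_n/2$ give
\begin{align*}
 \P(\bar T_0>c_+)&\le4\big(1-\Phi((1+\varepsilon)\lambda_n)\big)+O\big((\log h_n)^{-2}\big)\\
 &\le4(\log h_n)^{-(1+\varepsilon)^2}+O\big((\log h_n)^{-2}\big).
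\end{align*}
This is $o(\eta)$, because $\rho<1+\varepsilon$ and $\rho^2\le16/9$.

For the third term,
\begin{align*}
 \P(\bar T_0\le c_-)&\le\P(|W|\le2\sqrt{\epsilon_r}\,v_l)+\P(|R|>\sqrt{\epsilon_r}\,v_l)\\
 &\le2\sqrt{\epsilon_r}+2\big(1-\Phi(\epsilon_r^{-1/2})\big)+o(1).
\end{align*}
The fourth term equals $2Ma^{1/r}$ and tends to $0$.

The upper limit of the probability that $\varphi_n^g$ accepts is therefore at most $8\sqrt{\epsilon_r}+8(1-\Phi(\epsilon_r^{-1/2}))$. The test $\varphi_n^g$ does not depend on $r$, so we may let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of the converse]
Let $k_j=\lceil\log n\rceil^j\lceil n^{1/4}\rceil$, and let $N$ be the largest $j$ with $k_j\le\sqrt n$. Then $\log N\sim\log\log n$. Put $b_n=c\sqrt{2\log\log n}$. For $1\le j\le N$, let $P_j$ be the alternative with $k_n^\ast=k_j$ and
\[
 \Delta=-\mu=b_n/\sqrt{k_j-k_{j-1}} .
\]
Uniformly in $j$, we have $h_n=k_j\to\infty$ and $\Delta\sqrt{k_j}\sim c\sqrt{2\log\log k_j}$.

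Let $Q_j$ arise from $P_j$ by setting the means of the first $k_{j-1}$ observations to $0$. The total variation distance of $P_j$ and $Q_j$ is at most $b_n/\sqrt{\log n-1}\to0$. The mean vectors of the $Q_j$ have disjoint supports and Euclidean norm $b_n$. Their densities $\Lambda_j$ with respect to the standard normal law are thus i.i.d.\ under that law, with $\E\Lambda_j^q=\exp(q(q-1)b_n^2/2)$. Choose $q\in(1,2]$ with $qc^2<1$. By Lemma~\ref{lem:sums}\,(ii),
\[
 \E\Big|\frac1N\sum_{j=1}^N\Lambda_j-1\Big|^q\le4N^{1-q}\,\E\Lambda_1^q=(\log n)^{(q-1)(qc^2-1)+o(1)}\longrightarrow0 .
\]
Hence the average power against $P_1,\ldots,P_N$ is at most $\alpha+o(1)$. We choose the $j$ with the smallest power.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curves}}

\begin{proof}[Proof of {\rm(i)} and of the necessity of \eqref{eq:area}]
Consider a signal that alternates between the values $\mu$ and $\mu+\Delta$ in runs of length $D$. Choose its phase uniformly among the $2D$ possibilities, independently of the noise. The sum of signal and noise is stationary. For each $k$ with $n-D\le k\le D$ and each of the two directions, one phase produces exactly the single change at time $k$ in $\{1,\ldots,n\}$. These phases are distinct. Therefore
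\[
 \alpha\ge\frac1{2D}\sum_{k=n-D}^D2\pi_n(k),
\]
which is (i). If $\pi_n([\tau n])\to\beta(\tau)$ for all $\tau\in(0,1)$, we take $D=[(1-t)n]$. Bounded convergence gives \eqref{eq:area} for $0<t<\frac12$, and the endpoints follow by continuity.
\end{proof}

\begin{lemma}\label{lem:marks}
Let $(M_i)$ be a stationary $\{0,1\}$-valued process. Let $p_i$ be the probability that $i$ is the only index in $\{1,\ldots,N\}$ with $M_i=1$. Then, for $b_1,\ldots,b_N\ge0$,
\[
 \sum_{i=1}^Nb_ip_i\le\max_{1\le D\le N}\frac1D\sum_{i=N+1-D}^{D}b_i,
\]
where empty sums are $0$.
\end{lemma}

\begin{proof}
Put $G(d)=\P(M_1=\ldots=M_{d-1}=0)-\P(M_1=\ldots=M_d=0)$. By stationarity,
\[
 G(d)=\P(M_1=\ldots=M_{d-1}=0,\ M_d=1)=\P(M_1=1,\ M_2=\ldots=M_d=0).
\]
The first expression shows that $\sum_dG(d)\le1$, and the second that $G$ is nonincreasing. For $d\le N$ we can therefore write $G(d)=\sum_{D=d}^Nq_D/D$, with $q_D\ge0$ and $\sum_Dq_D\le1$. The two expressions also give $p_i\le G(i)$ and $p_i\le G(N+1-i)$. Hence
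\[
 \sum_{i=1}^Nb_ip_i\le\sum_{i=1}^Nb_i\,G\big(\max(i,N+1-i)\big)=\sum_{D=1}^N\frac{q_D}D\sum_{i=N+1-D}^Db_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the sufficiency of \eqref{eq:area}]
Let $w=\lceil n/\log n\rceil$ and $N=n-4w+1$. Call a time $j$ active if
\[
 \Big|\sum_{i=j+1}^{j+w}X_i-\sum_{i=j-w+1}^{j}X_i\Big|>\frac w{\log n}.
\]
Call it marked if it is active and none of $j-2w,\ldots,j-1$ is active. The sample determines which of the times $j=3w-1+i$, $1\le i\le N$, are marked. If exactly one of them is marked, and $i$ is its index, we reject with probability $c_n\beta(i/N)$, where
\[
 c_n=\frac{\alpha}{\max(\alpha,A_n)},\qquad A_n=\max_{1\le D\le N}\frac1D\sum_{i=N+1-D}^D\beta(i/N).
\]
Otherwise we accept. Under $H$ the marks form a stationary process, so the level is at most $c_nA_n\le\alpha$ by Lemma~\ref{lem:marks}.

Only $D>N/2$ contributes to $A_n$. For these $D$, the Riemann sums approximate the integrals in \eqref{eq:area} with $t=1-D/N$ uniformly. Hence $\limsup A_n\le\alpha$ and $c_n\to1$.

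Now consider $A_S$ with $k=[\tau n]$ and $\Delta\ne0$. By \eqref{eq:rate}, the noise contributes $o_P(w/\log n)$ to the moving sums, uniformly in $w\le j\le n-w$. With probability tending to $1$, the time $k$ is therefore active, and all active times in this range satisfy $|j-k|<w$. On this event, the first active time is the only marked one, and its index satisfies $i/N=\tau+o(1)$. So the power tends to $\beta(\tau)$.
\end{proof}

\section{Auxiliary results from the literature}

\begin{lemma}[Ergodic theorem and ergodic decomposition; see \citealp{G:2009}]\label{lem:birkhoff}
If $(W_i)$ is stationary, ergodic and integrable, then $\max_{l\le n}|\sum_{i=1}^l(W_i-\E W_1)|=o(n)$ almost surely. In particular, for each $\varepsilon>0$, the averages over all subintervals of $\{1,\ldots,n\}$ of length at least $\varepsilon n$ converge uniformly to $\E W_1$. Moreover, the law of every stationary process is a mixture of stationary ergodic laws.
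\end{lemma}

\begin{lemma}[\citealp{P:1995}; \citealp{BE:1965}]\label{lem:sums}
Let $W_1,W_2,\ldots$ be i.i.d.\ with mean zero, and let $S_l=W_1+\ldots+W_l$.
\begin{itemize}
\item[(i)] If $\E W_1^2=1$ and $\E|W_1|^{2+\delta}<\infty$ with $0<\delta\le1$, then
\[
 \sup_x|\P(S_l\le x\sqrt l)-\Phi(x)|=O(l^{-\delta/2}).
\]
\item[(ii)] For $1\le q\le2$, we have $\E|S_l|^q\le2l\,\E|W_1|^q$.
\end{itemize}
\end{lemma}

\begin{lemma}[\citealp{BGT:1987}]\label{lem:rv}
If $(v_l)$ is regularly varying with index $-\vartheta$, then $v_{[cl]}/v_l\to c^{-\vartheta}$ uniformly for $c$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem[Andrews(2003)]{A:2003}
D.~W.~K. Andrews.
\newblock End-of-sample instability tests.
\newblock \emph{Econometrica}, 71:1661--1694, 2003.

\bibitem[von Bahr and Esseen(1965)]{BE:1965}
B.~von Bahr and C.-G. Esseen.
\newblock Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.
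\newblock \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem[Barber and Pananjady(2025)]{BP:2025}
R.~F. Barber and A.~Pananjady.
\newblock Predictive inference for time series: why is split conformal effective despite temporal dependence?
\newblock arXiv:2510.02471, 2025.

\bibitem[Bingham et~al.(1987)]{BGT:1987}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\newblock \emph{Regular Variation}.
\newblock Cambridge University Press, 1987.

\bibitem[Chernozhukov et~al.(2018)]{CWZ:2018}
V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu.
\newblock Exact and robust conformal inference methods for predictive machine learning with dependent data.
\newblock In \emph{Proceedings of the 31st Conference on Learning Theory}, 2018.

\bibitem[Cs\"org\H{o} and Horv\'ath(1997)]{CsH:1997}
M.~Cs\"org\H{o} and L.~Horv\'ath.
\newblock \emph{Limit Theorems in Change-Point Analysis}.
\newblock Wiley, Chichester, 1997.

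\bibitem[Dehling et~al.(2015)]{DFGW:2015}
H.~Dehling, R.~Fried, I.~Garcia, and M.~Wendler.
\newblock Change-point detection under dependence based on two-sample U-statistics.
\newblock In \emph{Asymptotic Laws and Methods in Stochastics}, pages 195--220. Springer, New York, 2015.

\bibitem[Dehling et~al.(2022)]{DVW:2022}
H.~Dehling, K.~Vuk, and M.~Wendler.
\newblock Change-point detection based on weighted two-sample U-statistics.
\newblock \emph{Electron. J. Stat.}, 16:862--891, 2022.

\bibitem[Dehling et~al.(2023)]{DVW:2023}
H.~Dehling, K.~Vuk, and M.~Wendler.
\newblock Power of weighted test statistics for structural change in time series.
\newblock arXiv:2302.08795, 2023.

\bibitem[Gibbs and Cand\`es(2021)]{GC:2021}
I.~Gibbs and E.~Cand\`es.
\newblock Adaptive conformal inference under distribution shift.
\newblock In \emph{Advances in Neural Information Processing Systems 34}, 2021.

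\bibitem[Gray(2009)]{G:2009}
R.~M. Gray.
\newblock \emph{Probability, Random Processes, and Ergodic Properties}.
\newblock Springer, second edition, 2009.

\bibitem[Harris(2020)]{H:2020}
K.~D. Harris.
\newblock A shift test for independence in generic time series.
\newblock arXiv preprint, 2020.

\bibitem[Horv\'ath et~al.(2020)]{HMR:2020}
L.~Horv\'ath, C.~Miller, and G.~Rice.
\newblock A new class of change point test statistics of R\'enyi type.
\newblock \emph{J. Bus. Econom. Statist.}, 38:570--579, 2020.

\bibitem[Petrov(1995)]{P:1995}
V.~V. Petrov.
\newblock \emph{Limit Theorems of Probability Theory}.
\newblock Oxford University Press, 1995.

\bibitem[Preinerstorfer and P\"otscher(2016)]{PP:2016}
D.~Preinerstorfer and B.~M. P\"otscher.
\newblock On size and power of heteroskedasticity and autocorrelation robust tests.
\newblock \emph{Econometric Theory}, 32:261--358, 2016.

\bibitem[Ryabko(2010)]{R:2010}
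D.~Ryabko.
\newblock Discrimination between B-processes is impossible.
\newblock \emph{J. Theoret. Probab.}, 23:565--575, 2010.

\bibitem[Ryabko and Ryabko(2010)]{RR:2010}
D.~Ryabko and B.~Ryabko.
\newblock Nonparametric statistical inference for ergodic processes.
\newblock \emph{IEEE Trans. Inform. Theory}, 56:1430--1435, 2010.

\bibitem[Samorodnitsky and Shen(2013a)]{SS:2013a}
G.~Samorodnitsky and Y.~Shen.
\newblock Is the location of the supremum of a stationary process nearly uniformly distributed?
\newblock \emph{Ann. Probab.}, 41:3494--3517, 2013.

\bibitem[Samorodnitsky and Shen(2013b)]{SS:2013b}
G.~Samorodnitsky and Y.~Shen.
\newblock Intrinsic location functionals of stationary processes.
\newblock \emph{Stochastic Process. Appl.}, 123:4040--4064, 2013.

\bibitem[Verzelen et~al.(2023)]{VFLR:2023}
N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret.
\newblock Optimal change-point detection and localization.
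\newblock \emph{Ann. Statist.}, 51:1586--1610, 2023. Numbering as in arXiv:2010.11470.

\end{thebibliography}

\end{document}
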